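# About the limits of strongly polynomial algorithms for mixed-integer quadratic optimization over submodular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study separable strictly convex quadratic minimization over an integral polymatroid on $n$ elements, when $k$ variables are continuous and the others are integer. The pure cases, $k=0$ and $k=n$, are solvable in strongly polynomial time. We show that this remains true for $k\le 2$. For $k=3$ every algorithm, even a randomized one, needs $2^{\Omega(n)}$ calls to the rank oracle in the worst case. The bound persists when a single call may solve a pure problem over the same polymatroid.

We also treat the special cases of Hochbaum and Hong, with integer capacities. The *Nested* problem is strongly polynomial for all $k$. The *Generalized Upper Bound* and *Tree* problems are NP-hard, and solvable in $2^kn^{O(1)}$ operations. The *Network* problem is strongly polynomial for $k\le3$ and W[1]-hard with parameter $k$. Its status for fixed $k\ge4$ is left open.

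*Keywords:* Mixed-integer quadratic programming; Submodular constraints; Resource allocation; Oracle lower bounds; Proximity

## 1. Introduction

This paper asks how far the strong polynomiality of quadratic resource allocation extends. Hochbaum and Hong [9] gave strongly polynomial algorithms for separable convex quadratic minimization over a hierarchy of submodular constraint systems: simple, generalized upper bound, nested, tree and network constraints. They observe that over such constraints, integer and continuous variables lead to the same complexity. A continuous optimum is computed first, and a proximity theorem then leads to an integer optimum.

One would expect this to cover an allocation in which some activities take whole units and others take arbitrary amounts. With integer capacities and a linear objective, this mixed problem is no harder than the pure ones, since the polytope is integral. With a quadratic objective a proximity theorem still holds, as we show below. Nevertheless, relaxing the integrality of just three variables makes the problem exponentially hard.

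Much is known about the pure problems. The continuous problem over a polymatroid is solved by Fujishige's algorithm [7] together with submodular function minimization [12]. Moriguchi, Shioura and Tsuchimura [17] corrected the proximity statement used in [9] and derived integer algorithms from the corrected bound. Vidal, Gribel and Jaillet [23] treated two-sided nested constraints for both types of variables. Végh [22] gave a strongly polynomial algorithm for separable convex quadratic flows, which answers the closing question of [9].

Less is known about mixed problems. Moriguchi, Hara and Murota [16] gave an optimality criterion for integral polyhedral hybrid M-convex functions, a class that excludes strictly convex costs on continuous variables. Two hardness results are closest to ours. Kawase, Nishimura and Sumita [15] proved that minimizing a symmetric strictly convex function over the Minkowski sum of a base polyhedron and an M-convex set is NP-hard. There the number of fractional coordinates is unbounded. Brand, Koutecký, Lassota and Ordyniak [2] proved hardness for block-structured separable convex mixed-integer programs by letting the objective carry fractional data, a device that we also use. We know of no earlier lower bound over integral polymatroids with a constant number of continuous variables.

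Our results are listed below. Here $k$ is the number of continuous variables, (*GAP*) is the problem over a general polymatroid, and ETH is the Exponential Time Hypothesis [11]. All capacities and ranks are integer.

| Problem | Algorithm | Lower bound |
|---|---|---|
| (*SRA*), (*Nested*) | strongly polynomial for all $k$ | |
| (*GUB*), (*Tree*) | $2^kn^{O(1)}$ operations | NP-hard; under ETH, $2^k$ cannot be replaced by $2^{o(k)}$ |
| (*Network*) | strongly polynomial for $k\le3$ | strongly NP-hard; W[1]-hard in $k$ |
| (*GAP*) | strongly polynomial for $k\le2$ | $\Omega(2^{n/2})$ oracle calls for $k=3$ |

The main result is the last lower bound. It is unconditional, and it holds for finding the mixed-integer point of a matroid polytope nearest to a given point. It also holds when pure problems over the same polymatroid, with arbitrary bounds on the variables, are solved at unit cost. Hence no speedup of the pure algorithms, and no scheme of rounding or branching on variables built on them, can overcome it. As $k$ grows, the base of the exponential tends to $2$, which is best possible. All our lower bounds concern the mixed problem, and none restricts the running times of the pure problems.

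Section 2 gives the formulations and the proximity theorem. Section 3 solves the problem with two continuous variables. Section 4 treats (*Nested*), (*GUB*) and (*Tree*), and Section 5 treats (*Network*). Section 6 proves the exponential lower bound and can be read directly after Subsection 2.1.

## 2. Formulations and preliminaries

### 2.1. Formulations

Let $E$ be a set of $n$ elements. We write $x(S)=\sum_{j\in S}x_j$, and $\mathbf x_S$ for the restriction of $\mathbf x$ to $S$. The incidence vector of $S$ is $\chi_S$, and $\mathbf e$ is a vector of ones.

Let $r:2^E\to\mathbb Z$ be monotone and submodular with $r(\emptyset)=0$. Its polymatroid is
$$P=P(r)=\{\mathbf x\ge0 \mid x(S)\le r(S),\ S\subseteq E\}.$$
Given a partition $E=I\cup C$ with $|C|=k$, the mixed problem is
$$
(GAP)\qquad \min\Big\{f(\mathbf x)=\sum_{j\in E}f_j(x_j)\ \Big|\ \mathbf x\in P,\ \ x_j\text{ integer for }j\in I\Big\}.
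$$
Here $f_j(t)=a_jt+\frac12b_jt^2$, with rational $a_j$ and $b_j>0$. We add constants to $f$ freely. The *cost* of a vector indexed by a subset of $E$ is the sum of the corresponding terms.

The special cases keep the names they have in [9], but now denote mixed problems.

(1) In (*Tree*),
$$P=\{0\le\mathbf x\le\mathbf u\mid x(S)\le p_S,\ S\in\mathcal S\},\tag{2.1}$$
where $\mathcal S$ is a laminar family containing $E$, and all $u_j$ and $p_S$ are nonnegative integers.

(2) (*Nested*) is the case where $\mathcal S$ is a chain. (*GUB*) is the case where $\mathcal S\setminus\{E\}$ is a partition of $E$. (*SRA*) is the case $\mathcal S=\{E\}$.

(3) In (*Network*) we are given a directed graph $G$ on $N$ nodes, with integer capacities and a source $s$. The set $E$ consists of nodes other than $s$, called sinks. A vector $\mathbf x\ge0$ is in $P$ if some flow within the capacities has net inflow $x_j$ at each sink $j$, and zero at all other nodes except $s$. Bounds on the supply or on the variables are modelled by extra arcs.

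Each of these sets $P$ is an integral polymatroid. Standard facts on matroids and polymatroids are taken from [18]. We count arithmetic operations, comparisons, rounding and evaluations of $r$. The following tasks are solvable in strongly polynomial time:

- testing membership in $P$ [12];
- minimizing $f$ over a box, with or without one equation on the sum of the variables [3];
- finding a maximum weight common independent set of two matroids [6];
- finding an integral minimum cost flow with linear costs [21];
- finding the unique minimizer $\mathbf x^*$ of $f$ over $P$ with all variables continuous [7, 12].

For the last task, note that $\mathbf x^*$ is a base of the polymatroid obtained by adding the bounds $x_j\le\max\{0,-a_j/b_j\}$. The linear terms are absorbed by a translation [9, Subsection 6.1].

### 2.2. Locating mixed solutions from continuous solutions

Throughout Sections 2–5, $\mathbf z$ denotes an optimal solution of the mixed problem. The next proof uses the convexity argument of [10]. An extra step is needed because the slacks at both $\mathbf z$ and $\mathbf x^*$ may be fractional.

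**Theorem 2.1.** $\|\mathbf z-\mathbf x^*\|_\infty\le(n+1)^3$.

**Proof.** Let $\nu=n+1$ and $E'=E\cup\{0\}$. Give each vector a new coordinate $x_0=r(E)-x(E)$ of zero cost, and put $r(S)=r(E)$ whenever $0\in S$. The extended $r$ is submodular, and $P$ becomes its base polytope $B$.

Let $\mathbf w=\mathbf x^*-\mathbf z$, $L^+=\{i\mid w_i\ge1\}$ and $L^-=\{j\mid w_j\le-1\}$. Form a directed graph on $L^+\cup L^-$. For $i\in L^+$ and $j\in L^-$, it has

- the arc $(i,j)$ if $\mathbf z+\nu(\chi_i-\chi_j)\in B$, and
- the arc $(j,i)$ if $\mathbf x^*+\nu(\chi_j-\chi_i)\in B$.

Suppose it has a simple directed cycle, with $2l$ nodes. Let $\mathbf d$ be $1$ on the nodes of the cycle in $L^+$, $-1$ on those in $L^-$, and $0$ elsewhere. Then $\mathbf z+\mathbf d$ is the average of the $l$ points $\mathbf z+l(\chi_i-\chi_j)$, over the arcs $(i,j)$ of the cycle that leave $L^+$. Since $l\le\nu$, it lies in $B$. Likewise $\mathbf x^*-\mathbf d\in B$.

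Each $d_j$ lies between $0$ and $w_j$, so convexity gives
$$f(\mathbf z+\mathbf d)+f(\mathbf x^*-\mathbf d)\le f(\mathbf z)+f(\mathbf x^*).$$
By uniqueness, $f(\mathbf x^*-\mathbf d)>f(\mathbf x^*)$. Thus $f(\mathbf z+\mathbf d)<f(\mathbf z)$, which is impossible because $\mathbf d$ is integer. The graph is therefore acyclic.

Call a node set $W$ *closed* if no arc leaves it. For a closed $W$, and each $i\in W\cap L^+$ and $j\in L^-\setminus W$, some set $T_{ij}$ containing $i$ but not $j$ has slack $r(T_{ij})-z(T_{ij})<\nu$. Let $T=\bigcup_i\bigcap_jT_{ij}$, where an empty intersection is $E'$.

The slack is nonnegative and submodular, so it is subadditive under both unions and intersections. It vanishes on $\emptyset$ and $E'$. There are at most $\nu^2/4$ pairs $(i,j)$, and hence
$$w(T)\le r(T)-z(T)\le\nu^3/4.$$
Also $T\supseteq W\cap L^+$ and $T\cap L^-\subseteq W$, so $w(T)\ge w(W)-\nu$. This gives $w(W)\le\nu^3/4+\nu$. Exchanging the roles of $\mathbf z$ and $\mathbf x^*$ gives the same bound for $-w(W)$.

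In an acyclic graph every single node is the difference of two nested closed sets. So $|w_j|\le\nu^3/2+2\nu\le\nu^3$ on $L^+\cup L^-$, and $|w_j|<1$ elsewhere. □

Define integer bounds
$$\alpha_j=\max\{0,\lfloor x_j^*\rfloor-(n+1)^3\},\qquad \beta_j=\lfloor x_j^*\rfloor+(n+1)^3+1.$$
Then $\boldsymbol\alpha\le\mathbf z\le\boldsymbol\beta$. An integer $\sigma$ is *admissible* for $J\subseteq E$ if $\alpha(J)\le\sigma\le\beta(J)$. Each set has $O(n^4)$ admissible integers.

We next describe the continuous part of $\mathbf z$. Write $P$ in the form (2.1), either with $\mathcal S$ laminar, or with $\mathcal S=2^E$, $p_S=r(S)$ and $u_j=r(\{j\})$. A set $S\in\mathcal S$ is *tight* if $z(S)=p_S$. An *atom* is a maximal set of elements that lie in exactly the same tight sets.

For $J\subseteq C$, let $\mathbf y^{J,\sigma}$ be the cheapest vector with $0\le\mathbf y\le\mathbf u_J$ and $y(J)=\sigma$, if there is one. Let $\mathbf y^{J,*}$ be the cheapest vector subject to the bounds alone.

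**Lemma 2.2.** *Let $A$ be an atom and $J=A\cap C$. Then $\mathbf z_J=\mathbf y^{J,\sigma}$, where $\sigma=*$ or $\sigma$ is an integer admissible for $J$.*

**Proof.** The tight sets form a laminar family in the first description, and are closed under union and intersection in the second. If $A$ lies in a tight set, let $T$ be the smallest one. Then $A$ is $T$ minus the union of its tight proper subsets. That union is tight or is a disjoint union of tight sets. So $z(A)$ is an integer, and hence so is $\sigma=z(J)$, which is admissible. If $A$ lies in no tight set, let $\sigma=*$.

In either case, a small move of $\mathbf z_J$ towards $\mathbf y^{J,\sigma}$ respects the bounds and changes no tight sum. It is therefore feasible. It lowers the cost unless $\mathbf z_J=\mathbf y^{J,\sigma}$. □

By trying all partitions of $C$ and all values of $\sigma$ we obtain the following.

**Corollary 2.3.** *For fixed $k$, a list of $n^{O(1)}$ nonnegative vectors that includes $\mathbf z_C$ can be computed in strongly polynomial time.*

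## 3. A strongly polynomial algorithm for two continuous variables

By Corollary 2.3, it suffices to solve the following problem for a given $\mathbf y\ge0$ indexed by $C$:

$(Fix_{\mathbf y})$ Find a cheapest integer vector $\mathbf x$ with $\boldsymbol\alpha_I\le\mathbf x\le\boldsymbol\beta_I$ and $(\mathbf x,\mathbf y)\in P$, or report that there is none.

**Lemma 3.1.** *Let $\mathbf y'$ and $\mathbf y''$ be nonnegative integer vectors on $C$. In strongly polynomial time one can find a cheapest integer $\mathbf x$ with $\boldsymbol\alpha_I\le\mathbf x\le\boldsymbol\beta_I$, $(\mathbf x,\mathbf y')\in P$ and $(\mathbf x,\mathbf y'')\in P$, or report that there is none.*

**Proof.** If $\mathbf x=\boldsymbol\alpha_I$ is infeasible, there is no solution. Otherwise create a copy $(j,t)$ of each $j\in I$ for each integer $t$ with $\alpha_j<t\le\beta_j$, and give it weight $f_j(t-1)-f_j(t)$. For a set $Z$ of copies, let $x^Z_j$ be $\alpha_j$ plus the number of copies of $j$ in $Z$.

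The sets $Z$ with $(\mathbf x^Z,\mathbf y')\in P$ form a matroid, by the augmentation property of the integer points of $P$. The same holds for $\mathbf y''$. The weight of $Z$ is at most the cost of $\boldsymbol\alpha_I$ minus the cost of $\mathbf x^Z$, with equality when $Z$ uses the lowest copies of each element. So a maximum weight common independent set solves the problem. There are $O(n^4)$ copies. □

**Theorem 3.2.** *For $k\le2$, (GAP) is solvable in strongly polynomial time.*

**Proof.** Since $r$ is integer valued, an integer $\mathbf x\ge0$ satisfies $(\mathbf x,\mathbf y)\in P$ if and only if
$$x(S\cap I)+\lceil y(S\cap C)\rceil\le r(S)\quad\text{for all }S\subseteq E.\tag{3.1}$$
For $k\le1$, let $\mathbf y'=\mathbf y''=\lceil\mathbf y\rceil$. For $k=2$, let $\sigma=\lceil y_1+y_2\rceil$ and
$$\mathbf y'=(\lceil y_1\rceil,\ \sigma-\lceil y_1\rceil),\qquad \mathbf y''=(\sigma-\lceil y_2\rceil,\ \lceil y_2\rceil).$$
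These vectors are nonnegative, and $\lceil y(J)\rceil=\max\{y'(J),y''(J)\}$ for all $J\subseteq C$. By (3.1), Lemma 3.1 solves $(Fix_{\mathbf y})$. Apply it to each $\mathbf y$ on the list of Corollary 2.3, and keep the cheapest pair $(\mathbf x,\mathbf y)$. □

## 4. An algorithm for (*Nested*) and (*Tree*), and a lower bound for (*GUB*)

### 4.1. The algorithm

Assume $n\ge2$, and absorb the constraints on single variables into $\mathbf u$. The sets of $\mathcal S$ are then the internal nodes of a tree whose leaves are the singletons. Only internal nodes can be tight.

Let $\mathcal J$ be a family that contains $\emptyset$ and the set $A\cap C$ for every atom $A$. For (*Tree*) we take all $2^k$ subsets of $C$. In (*Nested*) each atom has the form $S\setminus S'$ with $S\in\mathcal S$ and $S'\in\mathcal S\cup\{\emptyset\}$, so $O(n^2)$ sets suffice. A *pattern* is a pair $\pi=(J,\mathbf y)$ with $J\in\mathcal J$ and $\mathbf y=\mathbf y^{J,\sigma}$, where $\sigma$ is admissible for $J$ or $\sigma=*$.

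The procedure fills two tables at each node $S$. An entry is either empty or holds a vector on $S$ that satisfies all constraints inside $S$, including integrality.

- The vector in $F(S,\pi,\tau)$ agrees with $\mathbf y$ on $S\cap J$ and has sum $\tau$ on $S\setminus J$.
- The vector in $F(S,\tau)$ has sum $\tau$ on $S$.

In both tables, $\tau$ ranges over the integers admissible for the set being summed.

**Procedure Mixed-Tree**

*Step 0:* Compute $\mathbf x^*$, $\boldsymbol\alpha$, $\boldsymbol\beta$ and all patterns. Apply Steps 1–3 to each node $S$, from the leaves up.

*Step 1:* {leaf $S=\{j\}$} For each pattern with $j\in J$, store $(y_j)$ in $F(S,\pi,0)$. For each other pattern and each admissible $\tau\le u_j$, store $(\tau)$ in $F(S,\pi,\tau)$.

*Step 2:* {internal node} For each $\pi$ and $\tau$ with $\tau+y(S\cap J)\le p_S$, choose one vector for each child $S'$. It is taken from $F(S',\pi,\tau_{S'})$ if $S'$ meets $J$, and from $F(S',\tau_{S'})$ otherwise. Store in $F(S,\pi,\tau)$ the cheapest combination with $\sum_{S'}\tau_{S'}=\tau$.

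*Step 3:* For each $\tau$, store in $F(S,\tau)$ the cheapest vector of total sum $\tau$ that was stored at $S$ in Step 1 or 2.

*Step 4:* Output the cheapest vector stored at the root.

**Theorem 4.1.** *Procedure Mixed-Tree solves (Tree) in $2^kn^{O(1)}$ operations. It solves (Nested) in strongly polynomial time for all $k$.*

**Proof.** In Step 2 the children are combined one at a time, and the partial sums range over $O(n^4)$ integers. The total work is thus $|\mathcal J|n^{O(1)}$, on numbers of polynomial length. The output is feasible by construction.

For a node $S$, let $J_S$ consist of the elements of $S\cap C$ that lie in no tight proper subset of $S$. The set $S\setminus J_S$ is a disjoint union of tight sets and elements of $I$, so $z(S\setminus J_S)$ is an admissible integer.

If $J_S\ne\emptyset$, it lies in a single atom $A$, and $A\cap C\cap S=J_S$. Let $\pi_S=(A\cap C,\mathbf z_{A\cap C})$, which is a pattern by Lemma 2.2. If $J_S=\emptyset$, let $\pi_S$ be the empty pattern. We claim that $F(S,\pi_S,z(S\setminus J_S))$ holds a vector no more costly than $\mathbf z_S$. Any vector in this entry has total sum $z(S)$.

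The claim is clear at the leaves. Let $S$ be an internal node, and assume the claim for each child $S'$.

- If $S'$ meets $J_S$, it is not tight. So $J_{S'}=J_S\cap S'$ and $\pi_{S'}=\pi_S$.
- If $S'$ misses $J_S$, then $S'$ is tight or $J_{S'}=\emptyset$. In both cases $z(S')$ is an integer. By Step 3, $F(S',z(S'))$ holds a vector no more costly than $\mathbf z_{S'}$.

These vectors form a combination considered in Step 2, since $z(S)\le p_S$. This proves the claim, and the case $S=E$ proves optimality. □

### 4.2. The dependence on $k$

**Theorem 4.2.** *(GUB) is NP-hard, even when all $b_j$ are equal and each group has two variables and capacity $1$. Under ETH it cannot be solved in time $2^{o(k)}$ times a polynomial in the input length.*

**Proof.** Take a Subset Sum instance with target $T$ and positive integers $w_1,\dots,w_k\le T$. Put $\theta_i=1-w_i/T$. Group $i$ has an integer variable $x_i$ and a continuous variable $y_i$, with $x_i+y_i\le1$. The sum of all variables is at most $k-1$. Minimize
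$$\sum_{i=1}^k\Big[x_i^2-x_i-\theta_i^2x_i+(y_i-\theta_i)^2\Big]+\Big(k-1-\sum_{i=1}^k(x_i+y_i)\Big).$$
If $x_i=1$, then $y_i=0$ and the $i$th bracket vanishes. If $x_i=0$, the bracket is $(y_i-\theta_i)^2$. So the objective is nonnegative. It is zero exactly when the set $Z=\{i\mid x_i=0\}$ satisfies $y_i=\theta_i$ on $Z$ and $k-w(Z)/T=k-1$. The optimum is therefore zero if and only if some subset has sum $T$.

Under ETH, Subset Sum with $k$ items has no algorithm with the stated running time. This follows from the sparsification lemma [11] and the standard reduction from 3-SAT, which uses two items per variable and per clause. □

## 5. An algorithm and a lower bound for (*Network*)

### 5.1. Three continuous variables

With three continuous variables, condition (3.1) can require membership in three polymatroids. In a network these three conditions can be replaced by two, once a single node is guessed. Below, vectors on $E$ are extended by zeros to the other nodes, and net inflows are prescribed at every node except $s$.

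**Lemma 5.1.** *Let $k=3$ and $h\in\{1,2\}$. Let $\mathbf x$ and $\boldsymbol\mu$ be nonnegative integer vectors on $I$ and $C$. Then $(\mathbf x,\boldsymbol\mu+\frac h3\mathbf e)\in P$ if and only if, for some node $c$, there are integral flows $\mathbf g$ and $\mathbf g'$ within the capacities with net inflows*
$$(\mathbf x,\boldsymbol\mu)+h\chi_c\qquad\text{and}\qquad(\mathbf x,\boldsymbol\mu+\mathbf e)-(3-h)\chi_c.\tag{5.1}$$

**Proof.** Given such flows, $(1-\frac h3)\mathbf g+\frac h3\mathbf g'$ has net inflow $(\mathbf x,\boldsymbol\mu+\frac h3\mathbf e)$, because the terms at $c$ cancel.

Conversely, take a flow with this net inflow and with the fewest fractional arcs. These arcs, viewed as undirected, form a forest. Otherwise flow could be pushed around a cycle until one of its arcs became integral.

The net inflow is congruent to $h/3$ modulo $1$ at each node of $C$. It is an integer at every other node, including $s$. Each component of the forest, isolated nodes included, has integer total net inflow, so it contains all of $C$ or none of it. Each leaf of the forest has fractional net inflow, so it is in $C$. The fractional arcs thus form three arc-disjoint paths from some node $c$ to the nodes of $C$. One of the paths may be trivial.

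Deleting an arc of the path to $j\in C$ cuts off a subtree whose only node in $C$ is $j$. So the flow on this arc, signed in the direction of $j$, is congruent to $h/3$ modulo $1$. Decrease all these signed flows by $h/3$ to get $\mathbf g$, and increase them by $1-h/3$ to get $\mathbf g'$. Each arc value moves to an adjacent integer, so the capacities are respected. The net inflows are those in (5.1). □

**Theorem 5.2.** *For $k\le3$, (Network) is solvable in strongly polynomial time.*

**Proof.** By Theorem 3.2 and Corollary 2.3, it suffices to solve $(Fix_{\mathbf y})$ for $k=3$. Let $\boldsymbol\mu=\lfloor\mathbf y\rfloor$. If $\mathbf x$ is integer and $(\mathbf x,\boldsymbol\mu)\in P$, then
$$\{\mathbf v\in[0,1]^C\mid(\mathbf x,\boldsymbol\mu+\mathbf v)\in P\}$$
is an integral polymatroid in the unit cube, hence the independence polytope of a matroid. Therefore $(\mathbf x,\mathbf y)\in P$ if and only if some matroid $M$ on $C$, whose independence polytope contains $\mathbf y-\boldsymbol\mu$, satisfies
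$$(\mathbf x,\boldsymbol\mu+\chi_B)\in P\quad\text{for every base }B\text{ of }M.\tag{5.2}$$
We try each of these constantly many matroids and find the cheapest $\mathbf x$ subject to (5.2). If $M$ has at most two bases, Lemma 3.1 applies.

Otherwise the bases of $M$ are all the $h$-subsets of $C$, for $h=1$ or $h=2$. Now $\lceil h|J|/3\rceil=\min\{|J|,h\}$ for all $J\subseteq C$. By (3.1), condition (5.2) is then equivalent to $(\mathbf x,\boldsymbol\mu+\frac h3\mathbf e)\in P$, and Lemma 5.1 applies.

For each node $c$, take $G$ and a copy of $G$ with all arcs reversed, and identify their sources. Join each $j\in I$ to its copy by an arc with bounds $\alpha_j,\beta_j$ and cost $f_j$. Prescribe the net inflow $(\mathbf 0,\boldsymbol\mu)+h\chi_c$ on $G$, and $-(\mathbf 0,\boldsymbol\mu+\mathbf e)+(3-h)\chi_c$ on the copy. The balance at the source is determined by the others.

The integral flows of this network correspond exactly to the triples $(\mathbf x,\mathbf g,\mathbf g')$ that satisfy (5.1) and the bounds on $\mathbf x$. After its lower bound is subtracted, each joining arc is replaced by $O(n^3)$ parallel unit arcs with costs $f_j(t)-f_j(t-1)$. Thus $N$ linear minimum cost flow problems give the cheapest $\mathbf x$. □

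### 5.2. The lower bound

**Theorem 5.3.** *(Network) is strongly NP-hard, and W[1]-hard with parameter $k$. Under ETH it has no algorithm with running time $\phi(k)N^{o(k)}$ for any computable $\phi$. These statements hold for acyclic networks with unit capacities and integer coefficients $a_j,b_j$ bounded by a polynomial in $N$.*

**Proof.** Let $H$ be an undirected graph with vertex set $V$. Let $(v_1,v_1'),\dots,(v_p,v_p')$ be pairs formed from $2p$ distinct terminals, and let $L\le|V|$ be a positive integer. We ask whether the pairs can be joined by vertex-disjoint paths with at most $L$ edges in total.

This question is NP-hard [14]. When $L$ is the sum of the $p$ distances, it is the disjoint shortest paths problem. That problem is W[1]-hard in $p$, and under ETH it has no $\phi(p)|V|^{o(p)}$ algorithm [1, Proposition 1]. We reduce the question to (*Network*) with $k=2p$.

The network has an arc from $s$ to each $v\in V$. Each edge $e$ of $H$ is a sink, with variable $x_e$ and with an arc from each of its two ends. Each $v\in V$ also has an arc to a private sink, with variable $x_v$. All capacities are $1$. The continuous variables are the $x_v$ of the terminals.

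Put $D=6p+2$, $\theta_{v_i}=(2p+i)/D$ and $\theta_{v_i'}=1-\theta_{v_i}$. Then $\frac13<\theta_{v_i}<\frac12$. Hence the only sets of terminals with $\theta$-sum $1$ are the $p$ given pairs. Minimize
$$f(\mathbf x)=\sum_ex_e^2+\sum_{v\text{ nonterminal}}(x_v^2-x_v)+LD^4\Big[\sum_{v\text{ terminal}}(x_v-\theta_v)^2+\big(|V|-x(E)\big)\Big].$$
Here $E$ is the set of all sinks, so $|V|-x(E)$ is the unused supply. Every term is nonnegative at a feasible point. We show that the paths exist if and only if the optimum is at most $L$.

Suppose the paths exist. Each edge of the $i$th path receives $1-\theta_{v_i}$ from its end nearer to $v_i$, and $\theta_{v_i}$ from its other end. Each terminal $v$ sends $\theta_v$ to its private sink, and each vertex on no path sends $1$ to its private sink. All supply is used, and $f$ equals the number of path edges.

Conversely, let $f(\mathbf x)\le L$. The set $X=\{e\mid x_e\ge1\}$ has at most $L$ edges. Each terminal has $|x_v-\theta_v|\le D^{-2}$, and the unused supply is at most $D^{-4}$.

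Consider a component of $(V,X)$ with vertex set $U$ and a nonempty set $R$ of terminals. Let $\lambda$ be $|U|$ minus the sum of the integer variables of its edges and vertices. The component is connected, so the integer $\lambda$ is at most $1$. The sinks of the component are fed only by $U$, and $U$ feeds no other sink. So $\lambda-x(R)$ is the unused supply of $U$, and
$$|\lambda-\theta(R)|\le(2p+1)D^{-2}<1/D.$$
Both $\lambda$ and $\theta(R)$ are multiples of $1/D$, so they are equal. Since $\theta(R)>0$, it equals $1$, and $R$ is one of the given pairs. Each pair thus lies in its own component of $(V,X)$, which gives the required paths. □

## 6. An exponential lower bound for (*GAP*) with three continuous variables

We show that Lemma 5.1 has no substitute for general submodular constraints. Let $r$ be the rank function of a matroid. A base of $P(r)$ can equal $\chi_X$ on $I$ and $1/k$ on $C$ only if $X+c$ is a base of the matroid for every $c\in C$. We construct a matroid in which exponentially many sets $X$ each fail this test at a single $c$, and in which any one failure can be repaired by changing one value of $r$.

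Hiding a relaxed circuit-hyperplane is a classical source of oracle lower bounds [13, 19], and our case $k=3$ is modelled on the binary spikes used by Seymour [19]. The colouring by sums is that of Graham and Sloane [8]. Lower bounds for the intersection of three arbitrary matroids [4] do not apply directly, since our three matroids must be single-element contractions of one matroid. The existence of $X$ amounts to a cocircuit through $C$. The dual question, on circuits through given elements, has been studied for binary and regular matroids [5, 20].

### 6.1. A family of matroids

Fix $k\ge3$ and $m\ge1$. Let $q=k-1$, $h=\lfloor q/2\rfloor$ and $\rho=hm$. Let
$$I=\{1,\dots,m\}\times\mathbb Z_q,\qquad C=\{t\}\cup\{c_\gamma\mid\gamma\in\mathbb Z_q\},$$
so that $n=qm+k$. The sets $I_i=\{i\}\times\mathbb Z_q$ are the *rows*. A set $X\subseteq I$ is *balanced* if it has exactly $h$ elements in each row. The number of balanced sets is
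$$K=\binom qh^m.$$
The *colour* $\gamma(X)\in\mathbb Z_q$ of a balanced set is the sum of the second coordinates of its elements. Put $B_X=X+c_{\gamma(X)}$, a set of size $\rho+1$.

Define
$$g(S)=\min\Big\{\rho,\ \sum_{i=1}^m\min\{|S\cap I_i|,h\}+|S\cap(C-t)|\Big\},$$
$$r^\circ(S)=\min\{|S|,\ g(S)+1\}.$$
The function $g$ is the rank function of a truncated partition matroid in which $t$ is a loop. The function $r^\circ$ is the rank function of the union of this matroid with the uniform matroid of rank one on $E$.

For a family $\mathcal A$ of balanced sets, let
$$r_{\mathcal A}(S)=\begin{cases}\rho&\text{if }S=B_X\text{ for some balanced }X\notin\mathcal A,\\ r^\circ(S)&\text{otherwise.}\end{cases}$$
The sets in the first case are called *lowered*.

**Lemma 6.1.** *Let $X$ and $Y$ be distinct balanced sets.*

(i) *$|B_X\cap B_Y|\le\rho-1$.*

(ii) *$r^\circ(B_X)=\rho+1$. For $i\in B_X$, $j\notin B_X$ and every $\mathcal A$, we have $r_{\mathcal A}(B_X-i+j)=\rho+1$.*

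(iii) *Every $r_{\mathcal A}$ is the rank function of a matroid of rank $\rho+1$.*

**Proof.** (i) This is clear if $|X\cap Y|\le\rho-2$. Otherwise $X$ and $Y$ differ by one exchange inside a row. Their colours then differ, and $B_X\cap B_Y=X\cap Y$.

(ii) For every $i\in B_X$ we have $g(B_X-i)=\rho$. So $r^\circ$ equals $\rho+1$ on each set of size $\rho+1$ that contains $B_X-i$. By (i), the set $B_X-i+j$ is not lowered.

(iii) By (ii), $0\le r_{\mathcal A}(S)\le r^\circ(S)\le|S|$. Monotonicity holds because a proper subset of a lowered set has at most $\rho$ elements. The set $E$ is not lowered and has rank $\rho+1$. It remains to check that
$$r_{\mathcal A}(S+i)+r_{\mathcal A}(S+j)\ge r_{\mathcal A}(S)+r_{\mathcal A}(S+i+j)$$
for distinct $i,j\notin S$. If neither set on the left is lowered, this follows from the same inequality for $r^\circ$. If one of them is lowered, the left side is $2\rho+1$ by (ii). The right side is then at most $|S|+\rho+1=2\rho+1$. □

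All instances share the objective
$$f(\mathbf x)=\sum_{j\in I}(x_j^2-x_j)+\sum_{j\in C}\Big(x_j-\frac1k\Big)^2+\big(\rho+1-x(E)\big).\tag{6.1}$$
Up to a constant, this is the squared Euclidean distance to the point that equals $1$ on $I$ and $\frac12+\frac1k$ on $C$.

**Lemma 6.2.** *In (GAP) with rank function $r_{\mathcal A}$, the objective (6.1) is nonnegative at all feasible points. The feasible points of value zero are exactly the points $\mathbf z^X=(\chi_X,\frac1k\mathbf e)$ with $X\in\mathcal A$.*

**Proof.** Each term of (6.1) is nonnegative at a feasible point. All terms vanish exactly when the point is $(\chi_X,\frac1k\mathbf e)$ for some $X\subseteq I$ with $|X|=\rho$.

If such a point is feasible, then $r_{\mathcal A}(X+c)\ge\rho+1/k$, and hence $r_{\mathcal A}(X+c)=\rho+1$, for each $c\in C$. Taking $c=t$ gives $g(X)=g(X+t)=\rho$, so $X$ is balanced. Taking $c=c_{\gamma(X)}$ shows that $B_X$ is not lowered, so $X\in\mathcal A$.

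Conversely, if $X\in\mathcal A$, then all $k$ sets $X+c$ are bases by Lemma 6.1(ii). The average of their incidence vectors is $\mathbf z^X$. □

### 6.2. What a pure problem reveals

We allow an algorithm two kinds of calls.

- A *rank call* returns one value $r(S)$.
- A *pure call* specifies a box, a separable convex quadratic function $\psi$, and one of the domains $\mathbb R^E$ and $\mathbb Z^E$. It returns a minimizer of $\psi$ over the points of $P(r)$ in that box and domain, or reports that there are none.

Ties are broken lexicographically. Thus the answer to a pure call minimizes the vector $\Psi(\mathbf x)=(\psi(\mathbf x),x_1,\dots,x_n)$ in lexicographic order. Pure calls include membership tests, linear optimization, and the relaxations solved in branch and bound.

**Lemma 6.3.** *For each call, there is at most one balanced set $X$ for which the answers under $r_{\{X\}}$ and $r_\emptyset$ differ.*

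**Proof.** For a rank call this is immediate. For pure calls, define
$$H_X=\{\mathbf x\in P(r^\circ)\mid x(B_X)>\rho\}.$$
These sets are relatively open in $P(r^\circ)$. They are pairwise disjoint, since for $X\neq Y$ and $\mathbf x\in P(r^\circ)$, Lemma 6.1(i) gives
$$x(B_X)+x(B_Y)=x(B_X\cup B_Y)+x(B_X\cap B_Y)\le(\rho+1)+(\rho-1).$$
It follows that
$$P(r_\emptyset)=P(r^\circ)\setminus\bigcup_XH_X,\qquad P(r_{\{X\}})=P(r_\emptyset)\cup H_X.$$
The only integer point of $H_X$ is $\chi_{B_X}$.

Let $\mathbf x^0$ be the answer under $r_\emptyset$. Let $Q$ be the set of points $\mathbf x$ of $P(r^\circ)$ in the box for which $\Psi(\mathbf x)$ is lexicographically smaller than $\Psi(\mathbf x^0)$. If the call reports no point, let $Q$ consist of all points of $P(r^\circ)$ in the box. The answer under $r_{\{X\}}$ differs only if $Q\cap H_X$ has a point in the domain of the call.

Suppose the domain is $\mathbb R^E$. Then $Q$ is convex and disjoint from $P(r_\emptyset)$. It is a connected set covered by the disjoint relatively open sets $H_X$, so it meets at most one of them.

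Suppose the domain is $\mathbb Z^E$, and $Q$ contains $\chi_{B_X}$ and $\chi_{B_Y}$ with $X\ne Y$. Choose $i\in B_X\setminus B_Y$ and $j\in B_Y\setminus B_X$. Let $B'=B_X-i+j$ and $B''=B_Y-j+i$. Their incidence vectors lie in the box, and they lie in $P(r_\emptyset)$ by Lemma 6.1(ii). By separability,
$$\Psi(\chi_{B'})+\Psi(\chi_{B''})=\Psi(\chi_{B_X})+\Psi(\chi_{B_Y}).$$
So one of $\chi_{B'}$ and $\chi_{B''}$ is in $Q$. This contradicts the answer under $r_\emptyset$. □

### 6.3. The main theorem

**Theorem 6.4.** *Let $k\ge3$, $m\ge1$ and $n=k+m(k-1)$. Consider a randomized algorithm for (GAP) with objective (6.1) that accesses $r$ only through rank calls and pure calls. Suppose that for every matroid rank function $r$ on $E$, it finds an optimal solution with probability at least $2/3$. Then its expected number of calls on $r_\emptyset$ is at least*
$$\frac13\binom{k-1}{\lfloor (k-1)/2\rfloor}^{m}.$$
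*For $k=3$ this is $\frac13\,2^{(n-3)/2}$.*

**Proof.** Use the same random bits on all instances. Let $\mathcal D$ be the set of balanced $X$ for which some call made on $r_\emptyset$ has a different answer under $r_{\{X\}}$. By Lemma 6.3, the number of calls made on $r_\emptyset$ is at least $|\mathcal D|$.

Fix a balanced $X$. By Lemma 6.2, the point $\mathbf z^X$ is the only optimum for $r_{\{X\}}$, and it is infeasible for $r_\emptyset$. With probability at least $1/3$ the algorithm is correct on both instances. Its two outputs then differ, which forces $X\in\mathcal D$. Summing over $X$ shows that the expectation of $|\mathcal D|$ is at least $K/3$. □

Other values of $n$ are reached by adding integer variables of rank zero. Since $\binom qh\ge2^q/(q+1)$, we have
$$K\ \ge\ 2^{\left(1-\frac{\log_2k}{k-1}\right)(n-k)}.$$
On the other hand, $2^n$ rank calls determine any instance. So for fixed $k$ the exponent is optimal up to a factor $1-O(\log k/k)$, and for $k=3$ it is optimal up to a factor $2$.

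The difficulty remains when the rank function is given explicitly.

**Corollary 6.5.** *(GAP) is NP-hard for $k=3$ and objective (6.1), when $r$ is a matroid rank function given by a Boolean circuit.*

**Proof.** For $k=3$ a balanced set picks one of two elements in each row, and so encodes a truth assignment to $m$ variables. Given a formula, let $\mathcal A$ consist of its satisfying assignments. A circuit for $r_{\mathcal A}$ can be built in polynomial time. By Lemma 6.2, the optimum is zero if and only if the formula is satisfiable. □

**Remark.** Theorem 6.4 also holds for a homogeneous objective over the bases, which is the setting of [7]. Impose $x(E)=r(E)$ and minimize $2\sum_{j\in I}x_j^2+k\sum_{j\in C}x_j^2$. The sum $\sigma=x(C)$ is then an integer, and the objective is at least
$$2(\rho+1-\sigma)+\sigma^2=2\rho+1+(\sigma-1)^2.$$
As in Lemma 6.2, the value $2\rho+1$ is attained exactly at the points $\mathbf z^X$ with $X\in\mathcal A$. The rest of the proof is unchanged.

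## 7. Concluding remarks

Over general submodular constraints, the strong polynomiality of integer quadratic allocation survives the relaxation of two variables and fails at three. Proximity holds for every $k$, and for fixed $k$ the continuous part of the optimum is confined to a list of polynomial length. The hard step is to complete a known continuous part by an integer vector. Among the special cases of [9], only (*SRA*) and (*Nested*) remain polynomial for all $k$, unless P = NP.

Two questions remain. The first is whether (*Network*) is polynomial for each fixed $k\ge4$. The reduction of Theorem 5.3 cannot refute this, since Zhao and Xiao [24] recently solved the minimum-sum disjoint paths problem in polynomial time for any fixed number of pairs. A positive answer would contain their result for unit lengths. The second is the exact exponent for (*GAP*) with $k=3$, where the number of rank calls needed lies between $\frac13 2^{(n-3)/2}$ and $2^n$ for odd $n\ge5$.
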